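# Error Bounds for Convex Quadratic Inequalities in Matrices of Arbitrary Size: A Scalar Test and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear or convex quadratic matrix inequality can be posed, with fixed coefficients, for symmetric matrix unknowns of every size $n$. We ask when the distance to its solution set is bounded by a constant multiple of the natural residual. Suppose that the quadratic part is bounded on the scalar solution set, as it is for every linear inequality. Then a global error bound for $n=1$ gives one for all $n$ and all unitarily invariant norms, with a single constant and no constraint qualification (CQ).

Without that restriction the question has no algorithmic answer, even for rational data with a known Slater point. It is undecidable whether Mangasarian's strong Slater CQ holds at every size, and whether a global error bound does. In the spectral norm, the existence of a size-independent constant for either property is $\Sigma^0_2$-complete. For the inequalities of an ordinary polytope, the least size-independent error bound constant in that norm is finite but cannot be computed to within any fixed factor. The negative results combine a two-sided estimate of the condition constants with known undecidability theorems for nonlocal games.

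**Key Words.** Convex matrix inequalities, error bounds, strong Slater constraint qualification, unitarily invariant norms, undecidability.

**Abbreviated Title.** Error bounds in matrices of arbitrary size

## 1 Introduction

Our subject is the family of nonempty feasible regions

$$S_n:=\{X=(X_1,\dots,X_d)\mid G(X)\preceq 0\},\qquad n=1,2,\dots,\tag{1}$$

in which the unknowns $X_j$ are real symmetric $n\times n$ matrices and

$$G(X):=A_0\otimes I+A(X)+Q(X)'Q(X),\qquad A(X):=\sum_{j=1}^d A_j\otimes X_j,\qquad Q(X):=\sum_{j=1}^d Q_j\otimes X_j.\tag{2}$$

The $A_j$ are symmetric $k\times k$ matrices, the $Q_j$ have $k$ columns, and none of them depends on $n$. Several inequalities can be combined into one block diagonal $G$. The form (2) covers every symmetric noncommutative polynomial that is convex at all sizes [8, 6].

For each $n$, the region $S_n$ is given by the nondifferentiable convex inequality $g(X):=\lambda_{\max}(G(X))\le0$. With distances in the spectral norm, it has two condition constants:

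$$\tau_n:=\sup_{X\notin S_n}\frac{\operatorname{dist}(X,S_n)}{g(X)},\qquad \gamma_n:=\sup_{g(P)=0}\ \inf_{g(\hat X)<0}\frac{\|\hat X-P\|}{-g(\hat X)}.\tag{3}$$

A global error bound holds at size $n$ when $\tau_n<\infty$. The strong Slater CQ of Mangasarian [16] holds when $\gamma_n<\infty$. His principal result [16, Theorem 3.4] gives

$$\tau_n\le\gamma_n.\tag{4}$$

For scalar unknowns, Hoffman [9] proved a global error bound for linear inequalities. Under the Slater CQ, Robinson [19] proved one for bounded convex sets, and Luo and Luo [15] for systems of real-valued convex quadratic inequalities. Mangasarian [16] sought a simple replacement for the hard-to-verify asymptotic conditions needed in general. Lewis and Pang [14] characterized the error bound, and Klatte and Li [13] determined which of the competing CQs are equivalent. Deng and Hu [3], Sturm [21] and, recently, Nishijima, Li and Lourenço [18] treated semidefinite systems of a given size.

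For unknowns of arbitrary size, Helton, Klep and McCullough [7] showed that containment between bounded, strictly feasible linear systems reduces to one semidefinite program. Drescher, Netzer and Thom [4] obtained undecidability for general formulas in matrix variables, with no convexity. Kavruk [12] linked the solvability of linear operator inequalities to Kirchberg's conjecture, which was later refuted by the theorem of Ji et al. [11] that we use. To our knowledge, the existence of error bounds across all sizes has not been settled.

We first give a relative error bound, in every unitarily invariant norm, under the ordinary Slater CQ (Theorem 2.2). An infinitesimal form of its proof leads to a scalar test (Theorem 3.3): if $Q$ is bounded on $S_1$ and $\tau_1<\infty$, then one constant serves for all sizes and all such norms. Converting a spectral norm bound by norm equivalence would instead lose a factor $\sqrt n$ in the Frobenius norm.

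Our principal result (Theorem 4.4) is that for general $Q$, with rational data and a Slater point, no algorithm decides whether the strong Slater CQ or the error bound holds at every size. Hence no CQ with finitely checkable certificates can characterize these properties, although each is decidable at any fixed size. Finally, $\sup_n\tau_n$ cannot be computed to within any fixed factor even for polytopes (Theorem 4.6).

Our notation is as follows. A prime denotes transposition, $\preceq$ is the semidefinite order, $B_+$ is the positive part of a symmetric matrix $B$, and $\{B,C\}:=BC+CB$. The spectral norm is $\|B\|$, and $|v|$ is the Euclidean length of a vector. A unitarily invariant norm $\|B\|_\Phi$ is a symmetric gauge function $\Phi$ of the singular values of $B$ padded with zeros, normalized by $\Phi(1,0,\dots)=1$. The norm of a tuple is the largest norm of its components. Products with tuples are taken componentwise, so that $xT=(x_1T,\dots,x_dT)$ for $x\in R^d$. We write $\operatorname{dist}_\Phi$ for distance in $\|\cdot\|_\Phi$, and $r_\Phi(X):=\|G(X)_+\|_\Phi$ for the residual.

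We use the following standard facts [1]:

- $\|B\|\le\|B\|_\Phi$ and $\|BCD\|_\Phi\le\|B\|\,\|C\|_\Phi\,\|D\|$.
- $\|B\otimes C\|_\Phi\le\operatorname{rank}(B)\,\|B\|\,\|C\|_\Phi$.
- $B\preceq C$ implies $\|B_+\|_\Phi\le\|C_+\|_\Phi$. In particular $r_\Phi$ is convex.
- Deleting the off-diagonal entries of a matrix does not increase $\|\cdot\|_\Phi$.

## 2 A Relative Error Bound in Every Unitarily Invariant Norm

We start by replacing the $kn\times kn$ residual with an $n\times n$ matrix that can act on the unknowns.

**Lemma 2.1** *Let $T=T(X)$ be $k$ times the sum of the $k$ diagonal $n\times n$ blocks of $G(X)_+$. Then*

$$G(X)_+\preceq I\otimes T,\qquad \|T\|_\Phi\le k^2r_\Phi(X).\tag{5}$$

*For each unit vector $v\in R^n$, the point $v'Xv\in R^d$ satisfies*

$$g(v'Xv)\le\min\{g(X),\,v'Tv\}.\tag{6}$$

**Proof** Let $B:=G(X)_+$, and split $z\in R^{kn}$ into blocks $z_i\in R^n$. The triangle inequality for the seminorm $\sqrt{z'Bz}$ gives

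$$z'Bz\le\Big(\sum_i\sqrt{z_i'B_{ii}z_i}\Big)^2\le k\sum_i z_i'B_{ii}z_i\le z'(I\otimes T)z.$$

Together with $\|B_{ii}\|_\Phi\le\|B\|_\Phi$, this proves (5). Since $vv'\preceq I$, we have $G(v'Xv)\preceq(I\otimes v)'G(X)(I\otimes v)$, and (6) follows. □

By (6) and the identity $G(xI)=G(x)\otimes I$, the Slater CQ holds at one size exactly when it holds at all sizes. The same two facts give $\tau_1\le\tau_n$.

The next result is a matrix counterpart of [16, Theorem 2.2]. It moves toward the Slater point by a matrix convex combination, in the sense of [5], whose weight is determined by $T$.

**Theorem 2.2 Relative Error Bound for Matrices** *Let $\hat x\in R^d$ satisfy $\sigma:=-g(\hat x)>0$. For $X$ of any size $n$, put*

$$W:=(I+T(X)/\sigma)^{-1/2},\qquad Y:=\hat xI+W(X-\hat xI)W.$$

*Then $Y\in S_n$, and for every $\Phi$,*

$$\|X-Y\|_\Phi\le\frac{k^2\,\|X-\hat xI\|}{\sigma}\,\|G(X)_+\|_\Phi.\tag{7}$$

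**Proof** Translation preserves the form (2), so we may take $\hat x=0$ and $A_0\preceq-\sigma I$. From $W^2\preceq I$ and (5),

$$G(Y)\preceq A_0\otimes(I-W^2)+(I\otimes W)G(X)(I\otimes W)\preceq I\otimes\big(WTW-\sigma(I-W^2)\big)=0.$$

Moreover $X-Y=(I-W)X+WX(I-W)$ and $0\preceq I-W\preceq T/(2\sigma)$. Now (5) gives (7). □

The factor $\|X-\hat xI\|$ is the obstacle on unbounded regions, which we take up next.

## 3 A Size-Independent Error Bound under a Scalar Test

No Slater point is assumed in this section. A translation followed by an orthogonal change of coordinates in $R^d$ preserves (2) and changes distances by at most a factor $d$. We may therefore use the following coordinates.

**Definition 3.1 Adapted Coordinates** *Place the origin in the relative interior of $S_1$, so that $A_0\preceq0$. Let*

$$K:=\{u\in R^d\mid Q(u)=0,\ A(u)\preceq0\}\subset S_1.$$

*Choose the coordinates in three groups, the first spanning $\operatorname{span}K$ and the first two spanning $\operatorname{span}S_1$. Write $X=X^{(0)}+X^{(1)}+X^{(2)}$ accordingly, and let $\mathcal M_n$ be the space of tuples of size $n$ with $X^{(2)}=0$.*

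By (6), $S_n\subset\mathcal M_n$. We shall twice use the following reduction. If $P$ is a point of $S_n$ nearest to $X$ in $\|\cdot\|_\Phi$, and $X_t:=P+t(X-P)$ with $0<t\le1$, then

$$\operatorname{dist}_\Phi(X_t,S_n)=t\operatorname{dist}_\Phi(X,S_n),\qquad r_\Phi(X_t)\le t\,r_\Phi(X).\tag{8}$$

So a global error bound, on $\mathcal M_n$ or on the whole space, need only be proved where $r_\Phi\le1$.

**Lemma 3.2** *Suppose that $\|x^{(1)}\|\le\rho$ for all $x\in S_1$, where $\rho>0$. Then there is a constant $c$, independent of $n$ and $\Phi$, such that $\operatorname{dist}_\Phi(X,S_n)\le c\,r_\Phi(X)$ for all $X\in\mathcal M_n$.*

**Proof** Fix $e$ in the relative interior of $K$. Let $\Pi_0$ and $\Pi$ be the orthogonal projectors onto the ranges of $A_0$ and $A(e)$. Choose $\alpha,\beta>0$ with

$$\Pi_0\preceq-\alpha A_0,\qquad \Pi\preceq-\beta A(e).$$

*Structure of $G$ on $\mathcal M_n$.* Let $A_0z=0$, and let $x\in\operatorname{span}S_1$ be so small that $\pm x\in S_1$. The two nonpositive numbers $z'G(\pm x)z$ have sum $2|Q(x)z|^2$. Hence both vanish and $Q(x)z=0$. Since $G(x)\preceq0$, it follows that $G(x)z=0$, and so $A(x)z=0$. By linearity, $Q(x)z=0$ and $A(x)z=0$ on all of $\operatorname{span}S_1$. Thus, for $X\in\mathcal M_n$,

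$$G(X)=(\Pi_0\otimes I)G(X)(\Pi_0\otimes I),\qquad G(X)_+\preceq\Pi_0\otimes T\preceq-\alpha A_0\otimes T.\tag{9}$$

The same argument, applied to $A(e\pm u)\preceq0$ for small $u\in\operatorname{span}K$, shows that $A(u)$ vanishes on the kernel of $A(e)$. Since $Q$ vanishes on $\operatorname{span}K$, we obtain for $X\in\mathcal M_n$

$$G(X)=G(X^{(1)})+A(X^{(0)}),\qquad A(X^{(0)})=(\Pi\otimes I)A(X^{(0)})(\Pi\otimes I).\tag{10}$$

Suppose also that $g(X)\le1$. For a unit vector $v$, (6) and (9) show that $x:=v'Xv$ satisfies $G(x)\preceq\Pi_0\preceq-\alpha A_0$. By convexity, $x/(1+\alpha)\in S_1$. Therefore

$$\|X^{(1)}\|\le(1+\alpha)\rho,\qquad \|G(X^{(1)})\|\le\kappa,\tag{11}$$

for some $\kappa>0$ independent of $n$ and $X$.

*A descent direction.* Let $X\in\mathcal M_n$ have $0<r:=r_\Phi(X)\le1$. Put

$$B:=G(X^{(1)}),\qquad \epsilon:=\frac1{\alpha\kappa^2k^3},\qquad \mu:=\frac{\alpha\beta}{2\epsilon},\qquad D:=-\frac\alpha2\{T,X^{(1)}\}+\mu\,eT.$$

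Then $D\in\mathcal M_n$. By (5) and (11), $\|D\|_\Phi\le c_0r$, where $c_0:=k^2(\alpha(1+\alpha)\rho+\mu\|e\|)$. Direct differentiation shows that the derivative of $G$ at $X$ along $D$ is

$$\dot G=-\frac\alpha2\{I\otimes T,B\}+\alpha A_0\otimes T-\alpha\,Q(X)'(I\otimes T)Q(X)+\mu A(e)\otimes T.$$

Split $I\otimes T$ into $T_1:=\Pi\otimes T$ and $T_2:=(I-\Pi)\otimes T$. By (10), $\{T_2,B\}=\{T_2,G(X)\}$. Expanding $(I+\epsilon B)T_1(I+\epsilon B)\succeq0$ gives

$$-\{T_1,B\}\preceq\epsilon^{-1}T_1+\epsilon BT_1B.$$

Also $\mu A(e)\otimes T\preceq-\frac{\alpha}{2\epsilon}T_1$. Using (9) and discarding the negative semidefinite term in $Q$, we get

$$\dot G\preceq-\frac\alpha2\{T_2,G(X)\}-G(X)_++\frac{\alpha\epsilon}2BT_1B.$$

The last term has $\Phi$-norm at most $\frac{\alpha\epsilon}{2}\kappa^2k^3r=r/2$. For small $t>0$ the matrix $J:=I-\frac{t\alpha}2T_2$ has $\|J\|\le1$, and

$$G(X+tD)\preceq J\big(G(X)-tG(X)_+\big)J+\frac{t\alpha\epsilon}2BT_1B+O(t^2).$$

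Since $G(X)-tG(X)_+\preceq(1-t)G(X)_+$, we conclude that

$$r_\Phi(X+tD)\le(1-t/2)\,r+O(t^2).\tag{12}$$

*The error bound.* We finish with a standard variational argument, as in [10]. Given $X\in\mathcal M_n$ with $r_\Phi(X)\le1$, let $Y$ minimize

$$r_\Phi(Y)+\frac{\|Y-X\|_\Phi}{3c_0}$$

over $\mathcal M_n$. Then $r_\Phi(Y)\le1$ and $\|Y-X\|_\Phi\le3c_0r_\Phi(X)$. If $r_\Phi(Y)>0$, then by (12) a step $t$ along the direction constructed at $Y$ changes the objective by at most $-t\,r_\Phi(Y)/6+O(t^2)$. This contradicts minimality, so $Y\in S_n$. By (8), the lemma holds with $c=3c_0$. □

We can now state the scalar test.

**Theorem 3.3 Size-Independent Global Error Bound** *Let $S_1$ be nonempty and let $Q$ be bounded on $S_1$. The following are equivalent.*

*(a) $\tau_1<\infty$.*

*(b) $\tau_n<\infty$ for some $n$.*

*(c) There is a constant $c$ such that, for every $n$ and every $X$ of size $n$, some $Y\in S_n$ satisfies*

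$$\|X-Y\|_\Phi\le c\,\|G(X)_+\|_\Phi\quad\text{for all }\Phi\text{ simultaneously}.\tag{13}$$

*If the Slater CQ holds, these are also equivalent to*

*(d) $\sup_n\gamma_n<\infty$.*

**Proof** Clearly (c) implies (b), and (b) implies (a) because $\tau_1\le\tau_n$. By (4), (d) implies (a). Assume (a), and use adapted coordinates. The positive constants $c_i$ below depend only on $G$.

We first check the hypothesis of Lemma 3.2. Let $x\in S_1$, and let $u$ be its orthogonal projection on $\{u\mid Q(u)=0\}$. Since $Q$ is bounded on $S_1$, we have $\|x-u\|\le c_1$. Since $A(x)\preceq-A_0$, we then have $A(u)\preceq c_2I$. Thus $G(tu)\preceq tc_2I$ for $t>0$, and some $y_t\in S_1$ satisfies $\|y_t-tu\|\le\tau_1c_2t$.

Let $w$ be a cluster point of $y_t/t$ as $t\to\infty$. Because $Q(y_t)$ is bounded and $A(y_t)\preceq-A_0$, the point $w$ lies in $K$. Hence

$$\|x^{(1)}\|\le\|x-w\|\le c_1+\tau_1c_2=:\rho.$$

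Now let $X$ be any tuple with $r_\Phi(X)\le1$. By (6) and (a), for each unit vector $v$ the point $v'Xv$ lies within $\tau_1\min\{1,v'Tv\}$ of $S_1$. Therefore

$$\|X^{(1)}\|\le\rho+\tau_1,\qquad\|X^{(2)}\|\le\tau_1,\qquad |v'X_j^{(2)}v|\le\tau_1\,v'Tv.$$

Let $v$ run through an orthonormal eigenbasis of $X^{(2)}_j$. The last inequality bounds the singular values of that matrix by the diagonal entries of $\tau_1T$ in this basis. So

$$\|X^{(2)}\|_\Phi\le\tau_1\|T\|_\Phi\le\tau_1k^2r_\Phi(X).$$

Each term of $G(X-X^{(2)})-G(X)$ contains a component of $X^{(2)}$, and none contains a component of $X^{(0)}$. The bounds just obtained thus give $r_\Phi(X-X^{(2)})\le c_3r_\Phi(X)$. Applying Lemma 3.2 to $X-X^{(2)}$, and then (8), we get

$$\operatorname{dist}_\Phi(X,S_n)\le c_4\,r_\Phi(X)\quad\text{for all }n,\ X,\ \Phi.\tag{14}$$

To find one point for all norms, let $\|\cdot\|_{(i)}$ be the sum of the $i$ largest singular values, $1\le i\le kn$, and put

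$$f_i(Y):=\sum_j\|X_j-Y_j\|_{(i)}-dc_4\|G(X)_+\|_{(i)}.$$

Every convex combination of these norms is a normalized unitarily invariant norm. By (14), every convex combination of the $f_i$ has nonpositive minimum on $S_n$. The $f_i$ are convex and coercive, so the minimax theorem gives $Y\in S_n$ with $f_i(Y)\le0$ for all $i$. Ky Fan's dominance theorem [1] now yields (13) with $c=dc_4$.

Finally, suppose that the Slater CQ holds. Then $\Pi_0=I$ by (9). For $P\in S_n$, relations (10) and (11) give $A(P^{(0)})\preceq\kappa\,\Pi\otimes I$. The point $\hat X:=P^{(0)}+\kappa\beta\,eI$ therefore satisfies

$$G(\hat X)\preceq A_0\otimes I\preceq-\alpha^{-1}I,\qquad\|\hat X-P\|\le\rho+\kappa\beta\|e\|.$$

This proves (d). □

The scalar theorems of Hoffman [9] and Robinson [19] supply condition (a) in two cases.

**Corollary 3.4** *The bound (13) holds for every consistent system $\sum_ja_{ij}X_j\preceq b_iI$, $i=1,\dots,k$, with real $a_{ij}$ and $b_i$. It also holds for every system (1) that satisfies the Slater CQ and has $S_1$ bounded.*

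The theorem of Luo and Luo [15] does not extend in this way. The next example shows that the hypothesis on $Q$ cannot be dropped from Theorem 3.3.

**Example 3.5**

$$-X_2\preceq X_1\preceq X_2,\qquad X_2^2\preceq X_3.$$

Here $(0,1,2)$ is a Slater point, so $\tau_1<\infty$ by [15]. For $n=2$ and $s,t>0$, take

$$X_1=t\sqrt{s+1}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad X_2=\begin{bmatrix}s&0\\0&t^2\end{bmatrix},\qquad X_3=X_2^2.$$

Then $g(X)\le1$. Any feasible $Y$ has $\begin{bmatrix}Y_2&Y_1\\Y_1&Y_2\end{bmatrix}\succeq0$, so $(Y_1)_{12}^2\le(Y_2)_{11}(Y_2)_{22}$. It also has $(Y_2)_{11}^2\le(Y_3)_{11}$. If $\tau_2$ were finite, then for large $t$

$$\big(t\sqrt{s+1}-\tau_2\big)^2\le\sqrt{s^2+\tau_2}\,(t^2+\tau_2).$$

Letting $t\to\infty$ gives $\tau_2\ge2s+1$ for every $s$. Hence $\tau_2=\gamma_2=\infty$.

## 4 Undecidability of the Strong Slater CQ over All Sizes

We now show that when $Q$ is unbounded on $S_1$, the constants (3) can encode the value of any nonlocal game.

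**Definition 4.1 Game and Value** *A game consists of questions $i,j\in\{1,\dots,q\}$, answers $a,b\in\{1,\dots,l\}$, a rational probability distribution $\pi_{ij}$, and payoffs $V_{ijab}\in\{0,1\}$. A strategy of size $n$ is a family $F$ of real $n\times n$ matrices $F_{jb}\succeq0$ with $\sum_bF_{jb}=I$ for each $j$. Put*

$$M_{ia}(F):=\sum_{j,b}\pi_{ij}V_{ijab}F_{jb},\qquad \omega(F):=\max_E\ \lambda_{\max}\Big(\sum_{i,a}E_{ia}\otimes M_{ia}(F)\Big),$$

$$\omega_n:=\max_F\omega(F),\qquad \omega^*:=\sup_n\omega_n,$$

*where $E$ and $F$ range over strategies of size $n$.*

The numbers $\omega_n$ lie in $[0,1]$, and taking direct sums shows that they are nondecreasing. Their limit $\omega^*$ is the usual quantum value, which is defined with complex matrices. Indeed, the real $2n\times2n$ form of a Hermitian matrix $E$ is equivalent to $E\oplus\bar E$ by a fixed unitary, so passing to real forms does not lower the eigenvalue above.

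The formula for $M_{ia}$ defines an order preserving linear map on all families of symmetric matrices. With $\pi_i:=\sum_j\pi_{ij}$,

$$M_{ia}(F+\epsilon I)\preceq M_{ia}(F)+\epsilon l\pi_iI\qquad(\epsilon\ge0).\tag{15}$$

The following lemma is a variant of the duality for optimal quantum measurements [23].

**Lemma 4.2** *For every strategy $F$,*

$$\omega(F)=\min\Big\{\lambda_{\max}\Big(\sum_iH_i\Big)\ \Big|\ H_i\succeq M_{ia}(F)\text{ for all }i,a\Big\}.\tag{16}$$

**Proof** Feasible $H_i$ are positive semidefinite, so the minimum is attained. For feasible $H$ and any strategy $E$,

$$\sum_{i,a}E_{ia}\otimes M_{ia}(F)\preceq I\otimes\sum_iH_i.$$

Hence $\omega(F)$ is at most the minimum.

The minimization is a strictly feasible semidefinite program. By duality, its value is $\sum_{i,a}\operatorname{tr}(Z_{ia}M_{ia}(F))$ for some $Z_{ia}\succeq0$ such that $Z:=\sum_aZ_{ia}$ is independent of $i$ and has trace one. Define $E_{ia}:=Z^{-1/2}Z_{ia}Z^{-1/2}$ on the range of $Z$, and add the projector onto $\ker Z$ to each $E_{i1}$. Then $E$ is a strategy and $Z_{ia}=Z^{1/2}E_{ia}Z^{1/2}$. The unit vector $\psi$ formed by stacking the columns of $Z^{1/2}$ satisfies

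$$\psi'(E_{ia}\otimes M_{ia}(F))\psi=\operatorname{tr}(Z_{ia}M_{ia}(F)).$$

Summing over $i$ and $a$ gives the reverse inequality. □

Given a game and a rational $\theta\in(0,1]$, introduce symmetric unknowns $U_{jb},W_{jb},C_{jb},H_i,R$. Let $\mathbf U_j$ be the block column with entries $U_{j1},\dots,U_{jl}$. For all values of the indices, impose

$$\mathbf U_j\mathbf U_j'-\operatorname{diag}(W_{j1},\dots,W_{jl})\preceq0,\tag{17a}$$

$$-\begin{bmatrix}C_{jb}&U_{jb}\\U_{jb}&W_{jb}\end{bmatrix}\preceq0,\qquad C_{jb}-2I\preceq0,\tag{17b}$$

$$M_{ia}(C)-H_i\preceq0,\tag{17c}$$

$$\sum_iH_i+R^2-\theta I\preceq0.\tag{17d}$$

This system has the form (2) with rational coefficients. With $\epsilon=\theta/(q+l+1)$, it has the scalar Slater point

$$U_{jb}=0,\qquad W_{jb}=1,\qquad C_{jb}=\epsilon,\qquad H_i=\epsilon(1+l\pi_i),\qquad R=0.$$

The matrices $U_{jb}W_{jb}^{-1}U_{jb}$ play the role of a strategy. When $U$ and $W$ are scaled to infinity, no correction of bounded length can change this strategy.

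**Theorem 4.3 Condition Constants and Game Values** *For system (17) and every $n$, if $\omega_n\ge\theta$ then $\tau_n=\gamma_n=\infty$. If $\omega_n<\theta$, then*

$$\frac1{2\sqrt{\theta-\omega_n}}\le\tau_n\le\gamma_n\le\frac{2(q+l+1)}{\theta-\omega_n}.\tag{18}$$

**Proof** Put $s:=\theta-\omega_n$.

*Upper bound.* Let $s>0$ and $\epsilon:=s/(q+l+1)\le1/3$. Take any $P=(U,W,C,H,R)\in S_n$. By (17a), the matrix $\Delta_j:=\operatorname{diag}_b(W_{jb}+\epsilon I)$ is positive definite and $\|\Delta_j^{-1/2}\mathbf U_j\|\le1$. Hence

$$\sum_bU_{jb}(W_{jb}+\epsilon I)^{-1}U_{jb}=\mathbf U_j'\Delta_j^{-1}\mathbf U_j\preceq I.$$

Enlarging one summand for each $j$, we obtain a strategy $F$ with $F_{jb}\succeq U_{jb}(W_{jb}+\epsilon I)^{-1}U_{jb}$. Let $H^*$ attain the minimum in (16), so that $\sum_iH^*_i\preceq\omega_nI$. Define $\hat X$ by

$$\hat U=U,\qquad\hat W=W+2\epsilon I,\qquad\hat C=F+\epsilon I,\qquad\hat H_i=H_i^*+\epsilon(1+l\pi_i)I,\qquad\hat R=0.$$

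At $\hat X$ every left side in (17) is at most $-\epsilon I$. For (17a) this is immediate. For (17b) it follows from $F_{jb}\preceq I$, $\epsilon\le1/3$, and the Schur complement inequality

$$\begin{bmatrix}F_{jb}&U_{jb}\\U_{jb}&W_{jb}+\epsilon I\end{bmatrix}\succeq0.$$

For (17c) it follows from (15), and for (17d) from $\omega_n+\epsilon(q+l)=\theta-\epsilon$.

Every feasible point has $0\preceq C_{jb}\preceq2I$, $0\preceq H_i\preceq I$ and $\|R\|\le1$. Thus $\|\hat X-P\|\le2$, and $\gamma_n\le2/\epsilon$.

*Lower bound.* Let $s$ have either sign or be zero, and suppose that $\tau_n<\infty$. Choose a strategy $F$ with $\omega(F)=\omega_n$, a minimizer $H^*$ in (16), and $\sigma>0$ with $\sigma^2>s$. For $t>0$ define $X(t)$ by

$$U_{jb}=tF_{jb}^{1/2},\qquad W_{jb}=t^2I,\qquad C=F,\qquad H=H^*,\qquad R=\sigma I.$$

Since $\mathbf U_j'\mathbf U_j=t^2I$, this point satisfies (17a). It also satisfies (17b) and (17c), and it violates (17d) by at most $\sigma^2-s$. So some $Y(t)\in S_n$ lies within $\delta:=\tau_n(\sigma^2-s)$ of $X(t)$.

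Along a suitable sequence $t\to\infty$, the components of $Y(t)$ satisfy

$$U_{jb}/t\to F_{jb}^{1/2},\qquad W_{jb}/t^2\to I,\qquad (C,H,R)\to(\bar C,\bar H,\bar R).$$

Multiply the first inequality of (17b) on both sides by $\operatorname{diag}(I,I/t)$ and pass to the limit. This gives

$$\begin{bmatrix}\bar C_{jb}&F_{jb}^{1/2}\\F_{jb}^{1/2}&I\end{bmatrix}\succeq0,$$

that is, $\bar C_{jb}\succeq F_{jb}$. By (17c), $\bar H$ is feasible in (16). Hence some unit vector $v$ has $v'(\sum_i\bar H_i)v\ge\omega_n$, and (17d) gives $|\bar Rv|^2\le s$. Therefore $s\ge0$ and

$$\sigma-\sqrt s\le|(\sigma I-\bar R)v|\le\delta=\tau_n(\sigma^2-s).$$

Thus $\tau_n(\sigma+\sqrt s)\ge1$ for all $\sigma>\sqrt s$. Letting $\sigma\downarrow\sqrt s$ shows that $s>0$ and $\tau_n\ge1/(2\sqrt s)$. The remaining assertions follow from (4). □

A property of a finite input is in the class $\Pi_1^0$ if it has the form "for all $n$, $\mathcal P(n)$" with $\mathcal P$ decidable. It is in $\Sigma_2^0$ if it has the form "there is $m$ such that for all $n$, $\mathcal P(m,n)$". It is complete for its class if every property in the class reduces to it computably. Complete properties of either class are undecidable, and $\Sigma_2^0$-complete ones remain so with an oracle for the halting problem.

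We use two results on games.

**(A)** (Ji, Natarajan, Vidick, Wright and Yuen [11].) An algorithm converts each Turing machine into a game such that $\omega^*=1$ if the machine halts on the empty input, and $\omega^*\le1/2$ otherwise.

**(B)** (Mousavi, Nezhadi and Yuen [17].) The property $\omega^*=1$ of a game is $\Pi^0_2$-complete. Equivalently, the property $\omega^*<1$ is $\Sigma_2^0$-complete.

These lead to our principal result.

**Theorem 4.4 Undecidability** *Consider systems (1) that have rational coefficients and are given together with a rational Slater point.*

*(i) An algorithm converts each Turing machine into such a system with the following property. If the machine does not halt on the empty input, then $\sup_n\tau_n\le\sup_n\gamma_n<\infty$. If it halts, then $\tau_n=\gamma_n=\infty$ for all large $n$.*

*(ii) Each of the properties "$\gamma_n<\infty$ for all $n$" and "$\tau_n<\infty$ for all $n$" is $\Pi^0_1$-complete.*

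*(iii) Each of the properties $\sup_n\gamma_n<\infty$ and $\sup_n\tau_n<\infty$ is $\Sigma^0_2$-complete.*

**Proof** For (i), form system (17) from the game in (A) with $\theta=3/4$. If the machine does not halt, (18) gives $\gamma_n\le8(q+l+1)$ for every $n$. If it halts, then $\omega_n>3/4$ for all large $n$, and both constants are infinite by Theorem 4.3.

For given integers $m$ and $n$, the statements $\tau_n<\infty$, $\gamma_n<\infty$, $\tau_n\le m$ and $\gamma_n\le m$ are first-order sentences over the reals with rational coefficients. They are decidable by Tarski's theorem [22]. So the properties in (ii) and (iii) belong to the stated classes.

Nonhalting is $\Pi_1^0$-complete, so (ii) follows from (i). For (iii), form (17) from an arbitrary game with $\theta=1$. By Theorem 4.3, each of the two suprema is finite exactly when $\omega^*<1$. Now apply (B). □

Part (ii) does not depend on the norm, since all norms are equivalent at a fixed size.

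Call a CQ *verifiable* if the rational systems satisfying it can be listed by an algorithm. This is so whenever the CQ amounts to the existence of a finite certificate that an algorithm can check, however long the certificate may be.

**Corollary 4.5** *For the systems of Theorem 4.4 the following hold.*

*(i) Every verifiable CQ that guarantees a global error bound at each size fails for some system with $\sup_n\gamma_n<\infty$.*

*(ii) Among systems whose error bound fails at some size, the first such size is not bounded by any computable function of the data.*

*(iii) Some system satisfies the strong Slater CQ at every size and has $\tau_n\to\infty$.*

**Proof** If (i) were false, Theorem 4.4(i) would let us list the nonhalting machines, which is impossible. If (ii) were false, finitely many applications of Tarski's theorem would decide whether $\tau_n<\infty$ for all $n$. For (iii), Slofstra [20] constructed a game with $\omega^*=1$ and $\omega_n<1$ for all $n$. Apply (18) to it with $\theta=1$. □

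For ordinary linear inequalities, Corollary 3.4 shows that $\sup_n\tau_n$ is finite. Even so, it cannot be computed.

**Theorem 4.6 Uncomputability of the Matrix Hoffman Constant** *Fix an integer $m\ge1$. Consider systems $\sum_ja_{ij}X_j\preceq b_iI$, $i=1,\dots,k$, with rational $a_{ij},b_i$, a Slater point, and $S_1$ bounded. No algorithm computes, for every such system, a rational number within a factor $m$ of $\sup_n\tau_n$. The same is true of $\sup_n\gamma_n$.*

**Proof** Take the game in (A) and an integer $N>4m^2l^2(q+1)$. The system

$$-U_{jb}\preceq0,\qquad\sum_bU_{jb}\preceq NI,\qquad \frac1NM_{ia}(U)-H_i\preceq0,\qquad\sum_iH_i\preceq\frac34I$$

has the required form and $S_1$ is bounded. A Slater point is obtained from $H_i=1/(2q)$ and small positive $U_{jb}$.

Suppose that $\omega^*\le1/2$, and let $(U,H)$ be feasible. Put

$$\hat U_{jb}:=\Big(1-\frac{l+1}N\Big)U_{jb}+I.$$

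Then $\hat U_{jb}\succeq I$, $\sum_b\hat U_{jb}\preceq(N-1)I$ and $\|\hat U-U\|\le l$. Enlarge $\hat U/N$ to a strategy, and let $H^*$ be a minimizer in (16) for it. Set $\hat H_i:=H_i^*+\epsilon I$ with $\epsilon:=1/(4(q+1))$. Every inequality holds at $(\hat U,\hat H)$ with margin $\epsilon$, and $\|\hat H-H\|\le1$. Hence

$$\tau_n\le\gamma_n\le4l(q+1)\quad\text{for all }n.$$

Suppose instead that $\omega^*=1$. Choose a strategy $F$ of some size $n$ with $\omega(F)>3/4$, and a minimizer $H^*$ in (16). The point $(NF,H^*)$ has residual $\omega(F)-3/4$. If a feasible $(U,H)$ lies within $\delta$ of it, then $F_{jb}\preceq(U_{jb}+\delta I)/N$. By (15), the matrices $H_i+(\delta l\pi_i/N)I$ are feasible in (16). So $\omega(F)\le3/4+\delta l/N$, and

$$\gamma_n\ge\tau_n\ge N/l>m^2\cdot4l(q+1).$$

An approximation of either supremum within a factor $m$ would separate the two cases and so decide the halting problem. □

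We end with a small instance of Theorem 4.3.

**Example 4.7** In the CHSH game, questions and answers are bits, $\pi$ is uniform, and $V_{ijab}=1$ exactly when $a+b\equiv ij\pmod2$. Here $\omega_1=3/4$, and $\omega_n=(2+\sqrt2)/4$ for all $n\ge2$ [2].

With $\theta=4/5$, system (17) satisfies the strong Slater CQ for scalars with $\gamma_1\le200$, but it has no global error bound for $2\times2$ matrices. With $\theta=9/10$, it satisfies $\gamma_n<216$ at every size.

## 5 Conclusion

For convex quadratic inequalities with fixed coefficients and matrix unknowns, the ordinary Slater CQ is always decided by the scalar case. When the quadratic part is bounded on the scalar feasible region, so is the global error bound, and one constant then serves for all sizes and all unitarily invariant norms. Without that restriction, no algorithm decides whether the strong Slater CQ or the error bound holds at all sizes.

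Two questions are not settled here. One is whether undecidability persists when every inequality has scalar coefficients, as in Example 3.5. The other is whether Theorem 4.4(iii) has an analogue in the Frobenius norm.
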